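# Learning an Intersection of Halfspaces over the Uniform Distribution on a Ball: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Blum and Kannan: an intersection of halfspaces whose normals span a space of constant dimension $k$ is learnable in polynomial time under the uniform distribution on the $n$-dimensional ball. The algorithm diagonalizes one covariance matrix and then takes majority votes on a $k$-dimensional grid. There is no recursion, and the only geometric theorem we quote is the Brunn–Minkowski inequality. The running time is $(n/\epsilon)^{O(k)}\log(1/\delta)$ for any number of halfspaces, whereas the original bound is doubly exponential in $k$.

## 1 Introduction

A two-layer network that outputs the AND of some threshold units accepts an intersection of halfspaces. If its weight vectors span a low-dimensional space, then the label of an example depends only on the projection of the example onto that space. A learner who knew this "relevant space" could tabulate the labels on a fine grid. The difficulty is to find the space from random examples.

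Blum and Kannan [2] overcame this difficulty for the uniform distribution on a ball by finding one relevant direction at a time. We show that all the directions the learner needs can be found together, and that this makes the proof much shorter.

### 1.1 Previous work

The proof in [2] obtains one nearly relevant vector from either the mean or the second moments of the positive examples. The second case uses a lower bound on the depth of the centroid, a decomposition into cones, and the Lovász–Simonovits isoperimetric inequality. The algorithm then cuts the ball into thin slices and recurses. A slice is only approximately an instance of the same problem, so the analysis must track four kinds of exceptional slice.

Later work mostly treats other settings. Vempala [10] learns intersections of halfspaces under log-concave distributions, but, as stressed in [3], the bounding hyperplanes must pass through the mean. For the Gaussian distribution, Vempala [11] proposed keeping the $k$ directions in which the positive examples have least variance, and our first step is his. Klivans, Stavropoulos and Vasilyan [7] report a gap in that analysis. They repair it at the price of either a non-degeneracy assumption or exponential dependence on $1/\epsilon$. Diakonikolas, Kane and Stewart [4] learn a constant number of general halfspaces in polynomial time, again under the Gaussian. Vempala and Xiao [12] allow other distributions when the relevant and irrelevant components are independent, which is false in the ball.

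More recently, Diakonikolas, Kane and Ma [3] handled a constant number of general halfspaces under any log-concave distribution, in time quasi-polynomial in $1/\epsilon$. The algorithms of [1, 9] apply more widely still, with superpolynomial time bounds. We know of no earlier proof of the full theorem for the ball other than the original one.

### 1.2 Our results

We prove the theorem of [2] in the following stronger form.

**Theorem 1** *Let $P$ be the intersection of the unit ball $B_n$ with finitely many halfspaces whose normals span a space of dimension at most $k$, where $1\le k\le n$. There is an algorithm that, given $k$, parameters $0<\epsilon,\delta\le 1/2$, and uniform examples from $B_n$ labeled by membership in $P$, outputs with probability at least $1-\delta$ a hypothesis of error at most $\epsilon$. The number of examples, the running time, and the time to evaluate the hypothesis are at most $(n/\epsilon)^{O(k)}\log(1/\delta)$.*

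The idea is as follows. In every irrelevant direction, the variance of the positive examples is exactly half the average of $1-\|x\|^2$ over $P$. In an arbitrary direction $u$, the variance is at most half the average of *any* nonnegative function $b$ for which $b+(u\cdot x)^2$ is concave (Lemma 6). One such function is $1-\|x\|^2$. The main observation is that this function can be lowered near every facet of $P$ that is not parallel to $u$ (Theorem 4).

So if the variance along $u$ is close to the irrelevant value, few positive examples lie near facets that are noticeably tilted with respect to $u$. By convexity, those facets can be deleted with little change in volume. What remains is nearly a cylinder over $k$ known directions, and a grid learns it.

For smooth functions, Lemma 6 follows from an inequality of Brascamp–Lieb type due to Nguyen [8, Theorem 2, with $\beta=0$ and $r=1$], which he proves by solving an elliptic boundary value problem. We do not use his result. Our proof adapts the classical device of matching slices by their integrals, familiar from proofs of the Prékopa–Leindler inequality (see [5]).

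## 2 Notation and preliminaries

For $R\subseteq B_n$, let $\mu(R)=\mathrm{vol}(R)/\mathrm{vol}(B_n)$. The error of a hypothesis $H\subseteq B_n$ is $\mu(H\triangle P)$. We write $\mathbf E_R$ and $\mathbf{Var}_R$ for expectation and variance when $x$ is uniform in $R$, and $y_+$ for $\max(y,0)$. A *direction* is a unit vector. The letter $C$ denotes a sufficiently large absolute constant, and sample sizes are rounded up. Running time counts operations on real numbers.

Write the constraints defining $P$ as $w_i\cdot x\le a_i$, with $\|w_i\|=1$, and let $\mathbf V$ be the span of the $w_i$. Put
$$s_i(x)=a_i-w_i\cdot x,\qquad q(x)=1-\|x\|^2 .$$
If $P$ is nonempty then every $a_i\ge-1$, and any $a_i>1$ can be replaced by $1$. So for nonempty $P$ we may assume that $-2\le s_i\le 2$ on $B_n$ and $0\le s_i\le 2$ on $P$.

**Fact 2 (Brunn–Minkowski; see [5])** *If $A,A'\subseteq\mathbf R^d$ are nonempty compact convex sets and $0<\theta<1$, then*
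$$\mathrm{vol}\big(\theta A+(1-\theta)A'\big)\ge \mathrm{vol}(A)^{\theta}\,\mathrm{vol}(A')^{1-\theta}.$$

By translation, this also applies to the $(n-1)$-dimensional volumes of sets in parallel hyperplanes of $\mathbf R^n$.

We also use Hoeffding's inequality [6]: the average of $m$ independent copies of a $[-1,1]$-valued random variable differs from its mean by more than $\nu$ with probability at most $2e^{-m\nu^2/2}$.

## 3 Finding the nearly irrelevant directions

In this section $P$ has positive volume and $n\ge2$. (When $k=n$, and in particular when $n=1$, the section is not needed.) Define the *deficit* of a direction $u$ by
$$D(u)=\mathbf E_P[q]-2\,\mathbf{Var}_P[u\cdot x].$$

Suppose $u\perp\mathbf V$. Then $P$ is a union of entire chords of $B_n$ parallel to $u$. On a chord of length $2r$, the coordinate $t=u\cdot x$ is uniform in $[-r,r]$, and $q=r^2-t^2$. So $t$, $t^2$ and $q$ have averages $0$, $r^2/3$ and $2r^2/3$ on that chord. Averaging over chords gives
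$$D(u)=0\quad\text{for every direction }u\perp \mathbf V. \tag{1}$$

### 3.1 How to find directions of small deficit

**Lemma 3** *Suppose $\mu(P)\ge\epsilon/2$ and $0<\eta<1$. Draw $m_1=C(n/(\epsilon\eta))^2\log(2n/\delta)$ examples. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of the empirical covariance matrix $\hat\Sigma$ of the positive ones, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. With probability at least $1-\delta/2$, we have $D(u_j)\le\eta$ for all $j>k$.*

**Proof.** By Hoeffding's inequality, at least $\epsilon m_1/4$ examples are positive, except with probability $\delta/4$. Given their number, they are independent and uniform in $P$. So, except with a further probability $\delta/4$, their averages estimate every $\mathbf E_P[x_i]$ and $\mathbf E_P[x_ix_j]$ to within $\eta/(12n)$. Then $\hat\Sigma$ differs from the true covariance matrix by at most $\eta/(4n)$ in each entry, and hence by at most $\eta/4$ in operator norm.

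Let $j>k$. Since $\dim\mathbf V\le k$, the span of $u_1,\dots,u_j$ contains a direction $z\perp\mathbf V$. Therefore
$$\mathbf{Var}_P[u_j\cdot x]\ \ge\ \lambda_j-\eta/4\ \ge\ z^T\hat\Sigma z-\eta/4\ \ge\ \mathbf{Var}_P[z\cdot x]-\eta/2 .$$
By (1), $D(u_j)\le D(z)+\eta=\eta$. ■

The proof uses only that the $u_j$ diagonalize some matrix within $\eta/4$ of the true covariance. Thus, after increasing $C$, a diagonalization with inverse-polynomial accuracy is enough.

### 3.2 Why directions of small deficit are useful

The next theorem says that when $D(u)$ is small, few points of $P$ well inside the ball can be close to a bounding hyperplane whose normal has a noticeable component along $u$.

**Theorem 4** *For every direction $u$,*
$$D(u)\ \ge\ \mathbf E_P\Big[\max_i\big(\tfrac12(u\cdot w_i)^2\,q-2s_i\big)_+\Big].$$

We first note a consequence, then prove the one lemma we need, and then prove the theorem. The consequence is not used by the algorithm. It is the covariance form of a conjecture made in [2, Section 1.2].

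**Corollary 5** *If no constraint is redundant, then $\mathbf V$ is spanned by the eigenvectors belonging to the $\dim\mathbf V$ smallest eigenvalues of the covariance matrix of $P$.*

**Proof.** Suppose $u\cdot w_i\ne0$ for some $i$. Some point of $B_n$ violates constraint $i$ alone. The segment joining it to an interior point of $P$ contains a point of $P$ with $s_i=0$ and $q>0$. The integrand in Theorem 4 is positive near that point, so $D(u)>0$. Together with (1), this shows that $\mathbf V^\perp$, if nonzero, is exactly the eigenspace of the largest eigenvalue. ■

**Lemma 6** *Let $K\subset\mathbf R^n$ be compact and convex with positive volume, and let $u$ be a direction. If $b:K\to[0,\infty)$ is continuous and $b(x)+(u\cdot x)^2$ is concave, then*
$$\mathbf E_K[b]\ge 2\,\mathbf{Var}_K[u\cdot x].$$

**Proof.** Moving the origin changes $(u\cdot x)^2$ by an affine function, so we may assume $\mathbf E_K[u\cdot x]=0$. Let $K_t=\{x\in K:u\cdot x=t\}$, and let $\rho(t)$ be its $(n-1)$-dimensional volume. By Fact 2, $\rho$ is log-concave, so it is positive and continuous in the interior of its support.

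We pair the slices on the two sides of the origin. Since the mean is zero, $\int_0^\infty t\rho(t)\,dt$ and $\int_0^\infty t\rho(-t)\,dt$ have a common value $M>0$. For $0<v<M$, define $\alpha=\alpha(v)>0$ and $\beta=\beta(v)>0$ by
$$\int_0^{\alpha}t\rho(t)\,dt\;=\;v\;=\;\int_0^{\beta}t\rho(-t)\,dt .$$
These functions are increasing and continuously differentiable. Differentiation and substitution give
$$\rho(\alpha)\,\alpha'=\frac1\alpha,\qquad \rho(-\beta)\,\beta'=\frac1\beta,\qquad \int_0^M(\alpha+\beta)\,dv=\int_{-\infty}^{\infty} t^2\rho(t)\,dt. \tag{2}$$

For $-\beta<t<\alpha$, write $t=\theta\alpha-(1-\theta)\beta$ with $0<\theta<1$, and set
$$h=h(t,v)=(\alpha-t)(t+\beta)=\theta\alpha^2+(1-\theta)\beta^2-t^2 .$$
Because $b\ge0$ and $b+(u\cdot x)^2$ is concave, we have $b\ge h$ on the subset $\theta K_\alpha+(1-\theta)K_{-\beta}$ of $K_t$. Let $\Phi(t,y)$ be the $(n-1)$-dimensional volume of $\{x\in K_t:b(x)\ge y\}$. Fact 2 gives
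$$\Phi(t,h)\ \ge\ \rho(\alpha)^{\theta}\rho(-\beta)^{1-\theta}.$$
With $t$ held fixed, the arithmetic–geometric mean inequality gives
$$\frac{\partial h}{\partial v}=(\alpha+\beta)\big(\theta\alpha'+(1-\theta)\beta'\big)\ \ge\ (\alpha+\beta)\,(\alpha')^{\theta}(\beta')^{1-\theta}.$$
Multiplying these bounds and using (2),
$$\Phi(t,h)\,\frac{\partial h}{\partial v}\ \ge\ (\alpha+\beta)\,\alpha^{-\theta}\beta^{\theta-1}. \tag{3}$$

Now $\int_Kb=\int\!\int_0^\infty\Phi(t,y)\,dy\,dt$. For fixed $t$, the values of $v$ with $-\beta<t<\alpha$ form an interval on which $h$ is positive and increasing. Substitute $y=h(t,v)$ there, and discard all other values of $y$. Then exchange the order of integration and use (3), with $dt=(\alpha+\beta)\,d\theta$:
$$\int_K b\ \ge\ \int_0^M\!\!\int_{-\beta}^{\alpha}\Phi(t,h)\frac{\partial h}{\partial v}\,dt\,dv\ \ge\ \int_0^M(\alpha+\beta)^2\int_0^1\alpha^{-\theta}\beta^{\theta-1}\,d\theta\,dv .$$
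The function $\alpha^{-\theta}\beta^{\theta-1}$ is convex in $\theta$. Its integral is therefore at least its value at $\theta=1/2$, which is $1/\sqrt{\alpha\beta}\ge2/(\alpha+\beta)$. By (2), $\int_Kb\ge2\int t^2\rho(t)\,dt$. Divide by $\mathrm{vol}(K)$. ■

**Proof of Theorem 4.** Let $c_i=u\cdot w_i$, and define
$$b_i=\big(1-\tfrac12c_i^2\big)\,q+s_i(2-s_i).$$
This function is nonnegative on $P$. The quadratic part of $b_i+(u\cdot x)^2$ has matrix
$$uu^T-w_iw_i^T-\big(1-\tfrac12c_i^2\big)I .$$
The matrix $uu^T-w_iw_i^T$ has rank at most $2$ and trace $0$, and its square has trace $2-2c_i^2$. So its largest eigenvalue is $\sqrt{1-c_i^2}\le1-\frac12c_i^2$. Hence $b_i+(u\cdot x)^2$ is concave.

The function $q+(u\cdot x)^2$ is also concave, and a minimum of concave functions is concave. Lemma 6 therefore applies to $b=\min(q,\min_i b_i)$ and yields
$$D(u)\ \ge\ \mathbf E_P[q-b]\ =\ \mathbf E_P\big[\max_i\,(q-b_i)_+\big].$$
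Finally, $q-b_i\ge\frac12c_i^2q-2s_i$. ■

## 4 The algorithm

We take the basis $u_1,\dots,u_n$ from Lemma 3 and lay a grid over its first $k$ coordinates. The parameters, which we have not optimized, are
$$\tau=\frac{\epsilon}{8n^4},\qquad \gamma=\frac{\tau^3}{8},\qquad \eta=\frac{\epsilon\gamma^2}{16n}.$$
Two points of $B_n$ lie in the same *cell* if they have the same value of $\lfloor u_j\cdot x/\tau\rfloor$ for each $j\le k$. There are at most $N=(2/\tau+2)^k$ cells.

Before listing the steps, we show that some union of cells is close to $P$. Call constraint $i$ *tilted* if $|w_i\cdot u_j|\ge\tau$ for some $j>k$. Let $P'\supseteq P$ be the set of points of $B_n$ that satisfy every untilted constraint. These two notions appear only in the analysis.

**Lemma 7** *If $\mu(P)\ge\epsilon/2$ and $D(u_j)\le\eta$ for all $j>k$, then $\mu(P'\setminus P)\le\epsilon/4$.*

**Proof.** The shell $\{x\in B_n:q(x)<\tau\}$ has measure $1-(1-\tau)^{n/2}\le n\tau\le\epsilon/8$. Away from the shell, we slide all the tilted hyperplanes together. Let
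$$Q_r=\{x\in P':\ q(x)\ge\tau,\ \ s_i(x)\ge r\text{ for all tilted }i\},\qquad f(r)=\mu(Q_r).$$
Then $Q_0$ and $Q_{-2}$ are $P$ and $P'$ with the shell removed. In particular $f(0)\ge\mu(P)/2$, and it suffices to show $f(-2)-f(0)\le\epsilon/8$.

If $x\in Q_0\setminus Q_\gamma$, then for some tilted $i$ and some $j>k$,
$$\tfrac12(u_j\cdot w_i)^2q(x)-2s_i(x)\ \ge\ \tfrac12\tau^3-2\gamma\ =\ 2\gamma .$$
Apply Theorem 4 and Markov's inequality to each $u_j$ with $j>k$, and sum over $j$:
$$f(0)-f(\gamma)\ \le\ \frac{n\eta}{2\gamma}\,\mu(P)\ \le\ \frac{\epsilon\gamma}{16}\,f(0).$$

So sliding the hyperplanes inward loses little volume. It follows that sliding them outward gains little. Indeed, by convexity $Q_0\supseteq\frac{\gamma}{2+\gamma}Q_{-2}+\frac{2}{2+\gamma}Q_\gamma$, and so Fact 2 gives $f(0)^{2+\gamma}\ge f(-2)^\gamma f(\gamma)^2$. Rearranging and using Bernoulli's inequality,
$$\frac{f(0)}{f(-2)}\ \ge\ \Big(\frac{f(\gamma)}{f(0)}\Big)^{2/\gamma}\ \ge\ \Big(1-\frac{\epsilon\gamma}{16}\Big)^{2/\gamma}\ \ge\ 1-\frac\epsilon8 .$$
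Since $f(-2)\le1$, the lemma follows. ■

**Lemma 8** *Let $H^*$ be the union of the cells contained in $P'$. Then $\mu(P\setminus H^*)\le\epsilon/4$.*

**Proof.** Let $x\in P\setminus H^*$. Some $x'$ in the same cell violates an untilted constraint $i$, so
$$s_i(x)<w_i\cdot(x'-x)=\sum_{j=1}^n (w_i\cdot u_j)\big(u_j\cdot(x'-x)\big)\le k\tau+2(n-k)\tau\le2n\tau .$$
Since $|w_i\cdot u_j|\ge1/n$ for some $j$, one of the $2n$ translations by $\pm2n^2\tau\,u_j$ moves $x$ out of $P$.

Fix one of these translations. Each line parallel to it meets $P$ in an interval, of which length at most $2n^2\tau$ is moved out. So the points moved out have volume at most $2n^2\tau\,\mathrm{vol}(B_{n-1})$. The ball $B_n$ contains a double cone of volume $\frac2n\mathrm{vol}(B_{n-1})$, so these points have measure at most $n^3\tau$. Summing over the translations gives $2n^4\tau=\epsilon/4$. ■

**THE ALGORITHM**

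1. Draw $m_1$ examples, as in Lemma 3, and form the covariance matrix of the positive ones (the zero matrix if there are none). Compute orthonormal eigenvectors $u_1,\dots,u_n$ in order of nondecreasing eigenvalue.

2. Draw $m_2=C(N+\log(1/\delta))/\epsilon^2$ new examples. Output the union $H$ of those cells in which the new positive examples outnumber the new negative ones.

The following three paragraphs complete the proof of Theorem 1.

**Confidence analysis:** If $\mu(P)\ge\epsilon/2$, the conclusion of Lemma 3 fails with probability at most $\delta/2$. Once step 1 is complete, there are at most $2^N$ unions of cells. By Hoeffding's inequality and a union bound, each has empirical error in step 2 within $\epsilon/4$ of its true error, except with probability $\delta/2$. Assume that neither failure occurs.

**Error analysis:** Some union of cells has error at most $\epsilon/2$. If $\mu(P)<\epsilon/2$, the empty union does. Otherwise $H^*$ does, by Lemmas 7 and 8, since $H^*\setminus P\subseteq P'\setminus P$. Majority voting minimizes the empirical error over all unions of cells. Hence $H$ has error at most $\epsilon/2+2(\epsilon/4)=\epsilon$.

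**Examples and running time:** Both $1/\tau$ and $1/\eta$ are fixed polynomials in $n$ and $1/\epsilon$. So $m_1=(n/\epsilon)^{O(1)}\log(1/\delta)$ and $N=(n/\epsilon)^{O(k)}$. The number of examples and the running time are thus $(n/\epsilon)^{O(k)}\log(1/\delta)$. Evaluating $H$ takes $k$ inner products and one table lookup. ■

## References

[1] J. Alman, S. Patel, and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[2] A. L. Blum and R. Kannan. Learning an intersection of a constant number of halfspaces over a uniform distribution. *Journal of Computer and System Sciences*, 54(2):371–380, 1997.

[3] I. Diakonikolas, D. M. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

[4] I. Diakonikolas, D. M. Kane, and A. Stewart. Learning geometric concepts with nasty noise. In *Proceedings of the 50th Annual ACM Symposium on Theory of Computing*, 2018.

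[5] R. J. Gardner. The Brunn–Minkowski inequality. *Bulletin of the American Mathematical Society*, 39(3):355–405, 2002.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] A. R. Klivans, K. Stavropoulos, and A. Vasilyan. Learning intersections of halfspaces with distribution shift: improved algorithms and SQ lower bounds. arXiv:2404.02364, 2024.

[8] V. H. Nguyen. Dimensional variance inequalities of Brascamp–Lieb type and a local approach to dimensional Prékopa's theorem. *Journal of Functional Analysis*, 266, 2014. arXiv:1302.4589.

[9] S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

[10] S. Vempala. A random-sampling-based algorithm for learning intersections of halfspaces. *Journal of the ACM*, 57(6), 2010.

[11] S. Vempala. Learning convex concepts from Gaussian distributions with PCA. In *Proceedings of the 51st Annual Symposium on Foundations of Computer Science*, 2010.

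[12] S. Vempala and Y. Xiao. Structure from local optima: learning subspace juntas via higher order PCA. arXiv:1108.3329, 2011.
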